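# Sharp sparsity limits for weighted hazard ratios with a pooled outcome regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** To estimate a marginal hazard ratio with many confounders, Xu, Zhang, Gerhard and Tan (2026) linearize the weighted Breslow–Peto equation and fit one outcome regression per treatment group, pooled over time. We determine how much this model can deliver. Suppose that the propensity score is logistic and $s$-sparse, the pooled regressions are linear and $t$-sparse, and boundedness, overlap and moment conditions hold. For $s,t\ge1$, $p\ge\max(n,s^3)$ covariates and $s\log p=o(n)$, the minimax rate is

$$n^{-1/2}+\frac{\min(s,t)\log p}{n}+\Big(\frac{s\log p}{n}\Big)^2 .$$

The rate is the same on every grid with at least two event times and in continuous time. Its last term remains when hazards are proportional and the pooled regressions are known to be zero. For $t\log p=o(n^{1/2})$, weights calibrated across time scales give Wald inference whenever $s\log p=o(n^{3/4})$, and the exponent $3/4$ cannot be increased. An example shows that the original estimator, with the usual theoretical penalty, is not root-$n$ consistent beyond exponent $1/2$.

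## 1 Introduction

Hazard ratios in observational studies are commonly estimated by Cox regression with inverse propensity score (PS) weights. With many covariates the PS model must be regularized, and an outcome regression (OR) is used to remove the resulting bias. A hazard ratio depends on event and risk-set probabilities at every time, so a direct correction needs $4K$ regressions for $K$ time points.

Xu et al. (2026) reduce this number to two. They linearize the estimating equation, add its terms over time, and regress the resulting *pooled outcome* on the covariates in each treatment group. Their Proposition 7 gives a root-$n$ expansion for the estimator, $\hat\theta_{\rm RCa}$, with $K$ fixed. Its sparsity conditions are left implicit. The analyses it invokes (Tan 2020; Ghosh & Tan 2022) require the PS sparsity $s$ and the OR sparsity $t$ both to be $o(\sqrt n/\log p)$.

Two lines of work bear on whether this requirement can be relaxed. For a treatment-specific *mean*, it suffices that one of $s$ and $t$ be $o(\sqrt n/\log p)$, with the other model unrestricted (Athey et al. 2018; Wang & Shah 2024; Liu et al. 2023). Related lower bounds are given by Cai & Guo (2017) and Bradic, Chernozhukov, Newey & Zhu (2019). For *survival* outcomes, debiased inference has been developed for additive hazards (Hou et al. 2023), marginal Cox models (Luo et al. 2025) and conditional Cox models (Fan et al. 2026). These survival methods fit the whole conditional distribution of the event time. To our knowledge, the attainable rate when only the pooled outcome is modeled has not been determined.

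We find this rate, taking the PS model to be correct and $p\ge n$. Write $\epsilon=s\log p/n$. Under the regularity conditions of Section 2, the contributions are as follows.

- We give an example with two event times, proportional hazards and zero pooled regressions in which $\hat\theta_{\rm RCa}$, with penalties of order $\sqrt{\log p/n}$, has error at least a constant times $\epsilon$. It applies when $s\to\infty$ and $n^{-1/2}\ll\epsilon\ll1/\log n$ (Proposition 1).

- For $p\ge s^3$ and $\epsilon\le1$, we prove that no estimator improves uniformly on $n^{-1/2}+\min(s,t)\log p/n+\epsilon^2$ (Proposition 2). Thus, unlike for a mean, a very sparse OR model does not remove the need for PS sparsity.

- For $\epsilon\to0$, we attain this bound with positive weights computed by convex programming. The constants do not depend on the number of time points, and ties and continuous time are both allowed (Propositions 3 and 5). Wald intervals are valid if $t\log p=o(n^{1/2})$, $s\log p=o(n^{3/4})$ and the asymptotic variance is nondegenerate (Proposition 4).

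Section 2 describes the setup and Section 3 reviews $\hat\theta_{\rm RCa}$. Section 4 gives the example and the lower bound, and Section 5 constructs the optimal estimators. All proofs are in the Supplement.

## 2 Setup

We observe $n$ independent copies of $(X,A,O)$. Here $X\in[-1,1]^p$ is a covariate vector, $A$ is a binary treatment, and $O=(Y,\Delta)\in[0,\tau]\times\{0,1\}$ consists of the follow-up time and event indicator. Let $f=(1,X^{\rm T})^{\rm T}$, with coordinates $f_0,\dots,f_p$, and let $T_a=1\{A=a\}$. Denote the conditional law of $O$ given $(A=a,X)$ by $m_a(X)$, and put $\mu_a=E\,m_a(X)$. We write $\nu\phi=\int\phi\,d\nu$, and $\delta_O$ for the point mass at $O$.

For any pair $\mu=(\mu_0,\mu_1)$ of finite measures, define

$$W_a(u)=\mu_a(Y\ge u),\qquad D_a(du)=\mu_a(Y\in du,\Delta=1),\qquad D=D_0+D_1,$$

$$r(u)=\frac{e^\theta W_1(u)}{e^\theta W_1(u)+W_0(u)},\qquad F(\theta,\mu)=D_1[0,\tau]-\int r\,dD. \tag{1}$$

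Let $\theta(\mu)$ be the root of $F(\cdot,\mu)$. The target is $\theta^*=\theta(\mu)$ at the true pair.

Suppose that there is no unmeasured confounding and that, within each treatment group, censoring is independent of the event time and $X$. Then $dD_a/W_a$ is the hazard of the potential event time under treatment $a$. In that case $\theta^*$ is the parameter $\breve\theta_{\rm wBP}$ of Xu et al. (2026), and it equals the log hazard ratio when these marginal hazards are proportional.

The pooled outcomes and the information are

$$B_a(O)=\Delta\,|a-r(Y)|-\int_{[0,Y]}\frac{r(1-r)}{W_a}\,dD,\qquad H=\int r(1-r)\,dD, \tag{2}$$

evaluated at $\{\theta(\mu),\mu\}$. They satisfy $\mu_1B_1-\mu_0B_0=F\{\theta(\mu),\mu\}=0$. Up to sign, $B_a$ is the score residual of Lin & Wei (1989), which Ye et al. (2024) use for covariate adjustment in trials.

Fix a constant $M\ge10$. Let $\mathcal P(s,t)$ be the class of distributions satisfying the following conditions for $a=0,1$.

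**(A1)** For all $b$, $E(b^{\rm T}f)^2\ge\|b\|_2^2/M$ and $E(b^{\rm T}f)^4\le M\|b\|_2^4$.

**(A2)** $P(A=1\mid X)=\operatorname{expit}(\gamma^{\rm T}f)$, where $\gamma$ has at most $s$ nonzero slopes and $|\gamma^{\rm T}f|\le M$ almost surely.

**(A3)** $W_a(\tau)\ge1/M$ and $D_a[0,\tau]\ge1/M$.

**(A4)** The pooled regression $g_a(X)=E\{B_a(O)\mid A=a,X\}$ equals $\zeta_a^{\rm T}f$, where $\zeta_a$ has at most $t$ nonzero slopes.

We write $t=\infty$ when (A4) is dropped. Nothing else is assumed about $m_a(X)$.

Throughout, $s\ge1$, $p\ge n$, and $p,s,t$ may vary with $n$. Set

$$\lambda_0=\sqrt{\log p/n},\qquad \lambda=C_0\lambda_0,\qquad \epsilon=s\lambda_0^2,$$

where $C_0$ is a sufficiently large constant depending only on $M$. A statement holds *uniformly* if it holds along every sequence of distributions in the class.

## 3 Existing estimation with a pooled outcome

Let $\tilde E$ denote a sample average. Put $\gamma_a=(2a-1)\gamma$, so that the true weight in group $a$ is $w_a^*=1+\exp(-\gamma_a^{\rm T}f)$. The regularized calibrated estimator $\hat\gamma_a$ (Tan 2020) minimizes, over $b$,

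$$\tilde E\{T_ae^{-b^{\rm T}f}+(1-T_a)b^{\rm T}f\}+\lambda\|b_{1:p}\|_1. \tag{3}$$

Set $\hat w_a=1+\exp(-\hat\gamma_a^{\rm T}f)$ and $\hat\mu_a=\tilde E(T_a\hat w_a\delta_O)$, and let $\hat B_a$ be (2) computed from $\hat\mu$. Let $\hat\zeta_a$ minimize

$$\tfrac12\tilde E\{T_a(\hat w_a-1)(\hat B_a-\zeta^{\rm T}f)^2\}+\lambda\|\zeta_{1:p}\|_1. \tag{4}$$

The estimator $\hat\theta_{\rm RCa}$ solves

$$F(\theta,\hat\mu)=\sum_{a=0}^1(2a-1)\tilde E\{(T_a\hat w_a-1)\hat\zeta_a^{\rm T}f\}. \tag{5}$$

Supplement Section I checks that this agrees with the definition in Xu et al. (2026, Section 6). We study the deterministic penalty $\lambda$, whereas their numerical work uses cross-validation.

## 4 Limits of pooling

### 4.1 An example for the existing estimator

Regularization can move $\hat\mu$ a distance of order $\sqrt\epsilon$ from $\mu$. The right side of (5) corrects this error in the direction of the gradient of $F$. Error in the other directions still enters through the curvature of $F$.

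**Proposition 1.** *Suppose that $s\to\infty$, $\sqrt n\,\epsilon\to\infty$ and $\epsilon\log n\to0$. There is a sequence of distributions in $\mathcal P(s,0)$ with two event times, proportional marginal hazards, no censoring before $\tau$, and $g_0=g_1=0$, such that for some $c>0$,*

$$P(\hat\theta_{\rm RCa}\le\theta^*-c\,\epsilon)\to1 .$$

Hence the exponent $1/2$ in the PS sparsity condition cannot be increased for $\hat\theta_{\rm RCa}$, even when both working models are correct.

### 4.2 A lower bound for all estimators

Part of the curvature error cannot be removed by any method. Define

$$\mathcal R_n=n^{-1/2}+\min(s,t)\lambda_0^2+\epsilon^2 .$$

**Proposition 2.** *Suppose that $p\ge\max(n,s^3)$, $\epsilon\le1$ and $0\le t\le\infty$. There is an absolute constant $c>0$ such that, for all large $n$,*

$$\inf_{\hat\theta}\ \sup_{P\in\mathcal P(s,t)}P\big(|\hat\theta-\theta^*|\ge c\,\mathcal R_n\big)\ge\tfrac14 .$$

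*The bound holds within the subclass where the marginal hazards are proportional, there is no censoring before $\tau$, and each $m_a(X)$ is affine in at most $s$ covariates. Event times may further be restricted to any given grid with $K\ge2$ points, or required to have densities. With $n^{-1/2}+\epsilon^2$ in place of $\mathcal R_n$, the bound also holds when $g_0=g_1=0$ is known.*

The proof uses sparse confounding to hide a change of size $\epsilon$ in the two marginal laws. The change is chosen orthogonal to both pooled outcomes, so it leaves the pooled regressions unchanged. It nevertheless changes the hazard ratio by order $\epsilon^2$. In particular, if $\epsilon$ stays bounded away from zero, knowing the pooled regressions does not even permit uniform consistency.

## 5 Calibrating weights across time scales

To reach the lower bound, we need weights that balance the covariates and also reduce the error in $\hat\mu$ from $\sqrt\epsilon$ to about $\epsilon$. When the number of time points is unbounded, accuracy of the curves in the supremum norm does not by itself control the remainder. The reason is that the remainder contains integrals such as $\int(\hat W_0-W_0)\,d(\hat D_1-D_1)$. We therefore calibrate in a norm that controls these integrals.

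### 5.1 Construction of weights

Split the data into training, auxiliary and main samples of equal size, discarding at most two observations. In this section, $\tilde E$ and $\tilde E'$ are averages over the main and auxiliary samples, and $\|z\|_n^2=\tilde Ez^2$.

**Step 1: a tree of time intervals.** Let $L=\lceil\log_2\lambda_0^{-2}\rceil$. The root $[0,\tau]$ has level 0. Split an interval $I$ at a median $y_I$ of the training times in $I$, or at any point of $I$ if there are none. Its children, one level down, are the nonempty sets among

$$I\cap[0,y_I),\qquad\{y_I\},\qquad I\cap(y_I,\tau].$$

Continue to level $L$, without splitting singletons. Write $\ell(I)$ for the level of a node. For a signed measure $\nu$, define the seminorms

$$N_\infty(\nu)=\max_{I,d}2^{\ell(I)/4}|\nu(I\times\{d\})|,\qquad N_2(\nu)=\Big\{\sum_{I,d}\nu(I\times\{d\})^2\Big\}^{1/2},$$

where $I$ ranges over all nodes and $d\in\{0,1\}$. Put $N=N_\infty+N_2$.

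The next two steps are carried out for each treatment group, and we drop the index $a$. Compute $\hat\gamma$ from (3) on the training sample. Let $\omega$ be $\exp(-\hat\gamma^{\rm T}f)$ truncated to $[e^{-M-1},e^{M+1}]$, and let $\tilde w=1+\omega$.

**Step 2: surrogate outcome laws.** Choose a sub-probability measure $h_i$ on $[0,\tau]\times\{0,1\}$ for each main-sample unit such that

$$\tilde E\,h(Y\in I)\le C_12^{-\ell(I)}\quad\text{for every node }I, \tag{6}$$

$$N\{\tilde E(\omega f_jh)-\tilde E'(\omega f_jT\delta_O)\}\le\lambda,\qquad j=0,\dots,p. \tag{7}$$

Here $C_1$ is a sufficiently large absolute constant, fixed before $C_0$. From the main sample, this step uses only the covariates. The $h_i$ need not be consistent for any conditional law.

**Step 3: weights.** Let $\Gamma(w)=\tilde E[\{w-\tilde w(2-T\tilde w)\}h]$. Minimize $\eta$ over $\eta\ge0$, $b\in\mathbb R^{p+1}$ and main-sample weights $w_i\in[1,1+e^M]$, subject to

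$$\|\tilde E\{(Tw-1)f\}\|_\infty\le\lambda, \tag{8}$$

$$\lambda\|b\|_1\le\eta,\qquad\|w-\tilde w-\omega b^{\rm T}f\|_n\le\eta,\qquad\|w-\tilde w\|_n^2\le\eta, \tag{9}$$

$$N_\infty\{\Gamma(w)\}\le\eta,\qquad N_2\{\Gamma(w)\}\le\eta+\lambda. \tag{10}$$

From now on, $\hat w_a$ denotes the resulting weights. They do not use the main-sample outcomes.

Only the masses of $h_i$ on the leaves of the tree matter. Steps 2 and 3 are therefore convex programs of size polynomial in $(n,p)$, regardless of $K$. Neither uses $s$ or $t$. When there are several solutions, take the one of least Euclidean norm.

Step 2 is a measure-valued version of the auxiliary-sample correction of Wang & Shah (2024). Constraint (8) is approximate balancing as in Athey et al. (2018). Liu et al. (2023) calibrate the outcome model and then the weights for a single mean. Here constraint (10) makes one set of weights accurate for the whole outcome law, in a norm that controls the curvature of $F$ without a logarithmic loss.

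### 5.2 Estimation and inference for hazard ratios

Set $\hat\mu_a=\tilde E(T_a\hat w_a\delta_O)$, and compute $\hat B_a$ and $\hat H$ from (2) at $\hat\mu$. Let $\hat\zeta_a$ minimize

$$\tfrac12\tilde E\{T_a(\hat B_a-\zeta^{\rm T}f)^2\}+\lambda\|\zeta_{1:p}\|_1,$$

and put $\hat g_a=\hat\zeta_a^{\rm T}f$. The weighted-only and augmented multiscale estimators are

$$\hat\theta_{\rm MSw}=\theta(\hat\mu),\qquad\hat\theta_{\rm MSa}=\hat\theta_{\rm MSw}-\hat H^{-1}\sum_a(2a-1)\tilde E\{(T_a\hat w_a-1)\hat g_a\}. \tag{11}$$

Finally, rotate the roles of the three samples and average each estimator over the rotations. If a step has no solution, set the estimators that use it to zero. Define

$$\psi=\sum_a(2a-1)\{g_a+T_aw_a^*(B_a-g_a)\}.$$

**Proposition 3.** *Suppose that $p\ge n$ and $\epsilon\to0$.*

*(i) Uniformly over $\mathcal P(s,\infty)$, $\ \hat\theta_{\rm MSw}-\theta^*=O_p(n^{-1/2}+\epsilon)$.*

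*(ii) If $t\ge1$ and $t\lambda_0^2\to0$, then uniformly over $\mathcal P(s,t)$,*

$$\hat\theta_{\rm MSa}-\theta^*=\frac1{nH}\sum_{i=1}^n\psi_i+o_p(n^{-1/2})+O_p(t\lambda_0^2+\epsilon^2).$$

The influence function $\psi/H$ is the one in Proposition 7 of Xu et al. (2026) under correct working models. The wider range of sparsity therefore costs nothing in asymptotic variance.

Let $\hat V=n^{-2}\sum_i(\hat\psi_i/\hat H)^2$. The $i$th term uses $\hat w_a,\hat B_a,\hat g_a$ and $\hat H$ from the rotation in which unit $i$ is in the main sample.

**Proposition 4.** *Suppose that $p\ge n$, $t\ge1$, $t\log p=o(n^{1/2})$ and $s\log p=o(n^{3/4})$. Uniformly over distributions in $\mathcal P(s,t)$ with $E\psi^2\ge1/M$,*

$$\hat V^{-1/2}(\hat\theta_{\rm MSa}-\theta^*)\to{\rm N}(0,1)\quad\text{in distribution}.$$

For example, take $p=n^3$ and $s\asymp n^{0.7}$ in the example of Proposition 1. Then $\hat\theta_{\rm RCa}$ has error at least of order $n^{-0.3}\log n$, while $\hat\theta_{\rm MSa}$ gives valid intervals of length $O_p(n^{-1/2})$.

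### 5.3 The minimax rate

Use $\hat\theta_{\rm MSa}$ when $t\le s$ and $\hat\theta_{\rm MSw}$ otherwise. Propositions 2 and 3 then give the following result.

**Proposition 5.** *Suppose that $p\ge\max(n,s^3)$, $\epsilon\to0$ and $1\le t\le\infty$. The minimax rate in probability for $\theta^*$ over $\mathcal P(s,t)$ is $\mathcal R_n$. The same is true on any sequence of grids with $K\ge2$, and for event times with densities. A uniformly root-$n$ consistent estimator exists if and only if*

$$\min(s,t)\log p=O(n^{1/2})\qquad\text{and}\qquad s\log p=O(n^{3/4}).$$

The first condition is familiar from the estimation of means. The second is the cost of modeling only the linearization of a nonlinear parameter. The exponent $3/4$ also appears in Bradic, Wager & Zhu (2019), but there it is a sufficient condition on OR sparsity for a mean, which Wang & Shah (2024) dispense with.

Our upper bounds require a correct PS model, whereas Xu et al. (2026) also consider its misspecification. The construction uses the constant $M$ and is computationally heavier than theirs. We have not studied its finite-sample performance.

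---

# Supplementary Material

Constants $c,C>0$ may change from line to line and depend at most on $M$ and $C_1$. Constants implicit in $O_p$ may also depend on $C_0$.

## I Preliminaries

**The pooled outcome on a grid.** Let $R_k=1\{Y\ge u_k\}$, $\Delta_k=1\{Y=u_k,\Delta=1\}$, $W_{ak}=W_a(u_k)$, $q_{ak}=D_a\{u_k\}/W_{ak}$, $S_{ak}=\prod_{j\le k}(1-q_{aj})$ and $r_k=r(u_k)$. In this paragraph all quantities are evaluated at the $\hat\mu$ of Section 3.

The intercept in (3) is unpenalized, so $\tilde E(T_a\hat w_a)=1$. Under this normalization, the proof of Proposition 2 in Xu et al. (2026) shows that their imputed survival indicator is

$$U_k=S_{ak}\Big\{1-\sum_{j\le k}\frac{\Delta_j-q_{aj}R_j}{W_{aj}(1-q_{aj})}\Big\}.$$

Its weighted mean is $S_{ak}$, so their weighted-only estimating function is $F(\theta,\hat\mu)$. Moreover,

$$(1-q_{ak})U_{k-1}-U_k=S_{a,k-1}(\Delta_k-q_{ak}R_k)/W_{ak}.$$

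Substitute this into their definition of $B_{1i}$. The coefficient of $\Delta_k$ is $1-r_k$, and that of $R_k$ is

$$-(1-r_k)q_{1k}+(1-r_k)^2(q_{1k}-e^\theta q_{0k})=-r_k(1-r_k)D\{u_k\}/W_{1k}.$$

This is (2) for $a=1$. The calculation for $a=0$ is symmetric.

We also record that, under proportional hazards in discrete or continuous time, (2) reduces to

$$B_a(O)=\Delta|a-r(Y)|-\int_{[0,Y]}|a-r|\,\frac{dD_a}{W_a},\qquad\text{so that }\mu_aB_a=0. \tag{S1}$$

The next lemma combines standard Lasso arguments (Bickel et al. 2009; Tan 2020) with a small-ball bound (Mendelson 2015). We prove it because it is needed throughout the range $\epsilon\to0$.

**Lemma S1.** *Assume (A1), (A2) and $\epsilon\to0$, and take a sample of size between $n/4$ and $n$. For large $n$, with probability at least $1-Cp^{-2}$,*

$$\|b\|_2\le C\big(\|T_ab^{\rm T}f\|_n+\lambda_0\|b\|_1\big)\quad\text{for all }b, \tag{S2}$$

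*a minimizer of (3) exists, and every minimizer satisfies*

$$\|\hat\gamma_a-\gamma_a\|_2^2+\lambda\|\hat\gamma_a-\gamma_a\|_1\le Cs\lambda^2. \tag{S3}$$

**Proof.** Let $\phi_b=T_a\min\{(b^{\rm T}f)^2,1\}$. For $\|b\|_2=1$, (A1), (A2) and the Paley–Zygmund inequality give $E\phi_b\ge2c_2$ for some $c_2>0$. Symmetrization, contraction and the bounded differences inequality give, with probability at least $1-p^{-2}$,

$$\sup_{\|b\|_1\le c_1/\lambda_0}|(\tilde E-E)\phi_b|\le Cc_1+C\lambda_0\le c_2,$$

provided $c_1$ is small. Since $\phi_{xb}\ge x^2\phi_b$ for $0\le x\le1$,

$$\tilde E\phi_b\ge c_2\|b\|_2^2\quad\text{if }\|b\|_2\le1\text{ and }\lambda_0\|b\|_1\le c_1\|b\|_2. \tag{S4}$$

This proves (S2), by homogeneity inside the cone and trivially outside it.

By Hoeffding's inequality, the gradient at $\gamma_a$ of the smooth part of (3) has maximum norm at most $\lambda/2$, with probability at least $1-Cp^{-2}$. Let $G(b)$ be the value of (3) at $\gamma_a+b$ minus its value at $\gamma_a$. Using $e^{-x}-1+x\ge\min(x^2,1)/3$, we obtain

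$$G(b)\ge c\,\tilde E\phi_b+\tfrac\lambda2\|b\|_1-2\lambda\sqrt{s+1}\,\|b\|_2 .$$

If $G(b)\le0$, then $\|b\|_1\le4\sqrt{s+1}\|b\|_2$, so $b$ is in the cone of (S4) for large $n$. If also $\|b\|_2\le1$, then $\|b\|_2\le C\lambda\sqrt s=o(1)$. The closed convex set $\{G\le0\}$ contains zero, so it lies entirely within this small ball. Existence and (S3) follow. ∎

## II Technical details for Section 4

**A covariate law.** Take $J\subset\{1,\dots,p\}$ with $|J|=k\le s$, and $0<\sigma^2\le1/12$. Put

$$Z=\sigma k^{-1/2}\sum_{j\in J}X_j .$$

Under the uniform law on $\{-1,1\}^p$, we have $E(b^{\rm T}f)^2=\|b\|_2^2$ and $E(b^{\rm T}f)^4\le3\|b\|_2^4$. In particular, $P(|Z|>1)\le3\sigma^4\le1/48$.

Let $Q_{J,\sigma}$ be the law of $(X,A)$ in which $X$ is uniform conditional on $|Z|\le1$, and $P(A=1\mid X)=\operatorname{expit}(Z)$. Under this law, the Cauchy–Schwarz inequality gives

$$E(b^{\rm T}f)^2\ge\big(1-\sqrt{3/48}\big)\|b\|_2^2=\tfrac34\|b\|_2^2,$$

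and $E(b^{\rm T}f)^4\le4\|b\|_2^4$. Thus (A1) and (A2) hold. By symmetry, $EZ=0$ and $P(A=1)=1/2$.

**A base pair on a grid.** Consider the three outcomes $(u_1,1)$, $(u_2,1)$ and $(\tau,0)$, where $u_1<u_2\le\tau$. Let the hazards at $(u_1,u_2)$ be $(1/4,1/4)$ in group 0 and $(1/2,1/2)$ in group 1. Then $\theta(\mu)=\log2$ and $(r_1,r_2)=(2/3,4/7)$. On the three outcomes, (S1) gives

$$\mu_1=(1/2,\,1/4,\,1/4),\qquad B_1=(7,\,2,\,-16)/42 .$$

The signed measure $v=(18,-23,5)$ has total mass zero and $vB_1=0$. Direct substitution in (1) yields

$$F\{\log2,(\mu_0,\mu_1+zv)\}=6z-\frac{42z}{7-144z}=-\frac{864z^2}{7-144z}. \tag{S5}$$

Every distribution below has the causal interpretation in Section 2. To see this, draw the potential outcomes from $m_a(X)$, independently of $A$ given $X$, with censoring only at $\tau$.

**Proof of Proposition 1.** Take $(X,A)\sim Q_{J,\sigma}$ with $J=\{1,\dots,s\}$ and $\sigma^2=1/12$. Let

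$$m_0(X)=\mu_0,\qquad m_1(X)=\mu_1+\beta Zv,$$

where $\beta\in(0,1/100]$ is a constant chosen below. The marginal laws are the base pair, and $g_0=g_1=0$. All bounds in this proof hold with probability tending to one, and $C$ does not depend on $\beta$.

First, we bound the weights. Let $\hat\gamma_a^{(i)}$ minimize (3) with the $i$th summand deleted. Adding the optimality inequalities of the two problems shows that the $i$th summand is no larger at $\hat\gamma_a$ than at $\hat\gamma_a^{(i)}$. If $T_{ai}=1$, this says

$$\hat w_{ai}-1\le\exp\{-f(X_i)^{\rm T}\hat\gamma_a^{(i)}\}.$$

The vector $\hat\gamma_a^{(i)}$ is independent of $X_i$. By Lemma S1, it satisfies (S3) with probability at least $1-Cp^{-2}$. Hoeffding's inequality for random signs then gives

$$P\{|f(X_i)^{\rm T}(\hat\gamma_a^{(i)}-\gamma_a)|>1\}\le Cp^{-2}+Ce^{-c/(s\lambda^2)}=o(n^{-1}).$$

Hence $\max_iT_{ai}\hat w_{ai}\le1+e^2$.

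The weights depend only on the $(A_i,X_i)$. Conditioning on these, and regarding measures as vectors in $\mathbb R^3$, we obtain

$$\begin{aligned}&\tilde E[T_a\hat w_a\{\delta_O-m_a(X)\}]=O_p(n^{-1/2}),\\&\max_j\big\|\tilde E[T_a(\hat w_a-1)f_j\{\delta_O-m_a(X)\}]\big\|_1\le C\lambda_0.\end{aligned} \tag{S6}$$

Second, we evaluate the left side of (5). The optimality conditions for (3) give $\tilde E(T_a\hat w_a)=1$ and $|\tilde E\{(T_a\hat w_a-1)X_j\}|\le\lambda$. The latter average equals $\lambda$ whenever $\hat\gamma_{aj}>0$. By (S3), the number of $j\le s$ with $\hat\gamma_{1j}\le0$ is at most $12s\|\hat\gamma_1-\gamma_1\|_2^2=o_p(s)$. Since $\tilde EZ=O_p(n^{-1/2})$,

$$\hat z:=\beta\tilde E(T_1\hat w_1Z)=\beta\lambda\sqrt{s/12}\,\{1+o_p(1)\}.$$

By (S6), $\hat\mu=(\mu_0,\mu_1+\hat zv)+O_p(n^{-1/2})$. Equation (S5) and $\sqrt n\,\epsilon\to\infty$ now give

$$F(\theta^*,\hat\mu)=-\tfrac{72}{7}\beta^2s\lambda^2\{1+o_p(1)\}. \tag{S7}$$

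Third, we bound the right side of (5). The map from $\mu$ to $B_a$ is smooth near the base pair, so $\|\hat B_a-B_a\|_\infty\le C\beta\lambda\sqrt s$. Because $vB_1=0$,

$$|\{m_a(X)-\mu_a\}\hat B_a|\le\xi:=C\beta^2\lambda\sqrt s .$$

Put $b=\hat\zeta_a-(\mu_a\hat B_a,0,\dots,0)^{\rm T}$ and $\|b\|_w^2=\tilde E\{T_a(\hat w_a-1)(b^{\rm T}f)^2\}$. Optimality in (4) and the second bound in (S6) give

$$\tfrac12\|b\|_w^2+\lambda\|b_{1:p}\|_1\le\tfrac\lambda4\|b\|_1+\xi\|b\|_w .$$

Since $\tilde E\{T_a(\hat w_a-1)\}=1-\tilde ET_a\in[1/4,1]$, we have $|b_0|\le2\|b\|_w+\|b_{1:p}\|_1$. It follows that $\lambda\|\hat\zeta_{a,1:p}\|_1\le(\xi+\lambda)^2$. By the optimality conditions for (3), the right side of (5) is therefore at most $C(\beta^4s+1)\lambda^2$ in absolute value.

Choose $\beta$ small and use $s\to\infty$. By (S7), the left side of (5) at $\theta^*$ is below the right side by at least $5\beta^2s\lambda^2$. The right side tends to zero, so (5) has a root. Since $-1/2\le\partial F(\theta,\hat\mu)/\partial\theta<0$, this root is at most $\theta^*-10\beta^2s\lambda^2$. ∎

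**Proof of Proposition 2.** We use a mixture over sparse supports, as in Cai & Guo (2017).

*Step 1: hiding a change in the marginal laws.* Let $1\le k\le s$ and $\sigma^2=c_0k\lambda_0^2$, where $c_0\le1/12$ is a small absolute constant. Let $\mu$ and $\mu'$ be pairs of probability laws with

$$|d\mu_a'/d\mu_a-1|\le\sigma^2/6,\qquad a=0,1. \tag{S8}$$

Under $P_0$, let $X$ be uniform on $\{-1,1\}^p$, let $A$ be an independent fair coin, and let $m_a(X)=\mu_a'$. Under $P_J$, for $|J|=k$, let $(X,A)\sim Q_{J,\sigma}$ and

$$m_a(X)=\mu_a+(2a-1)\frac Z\alpha(\mu_a'-\mu_a),\qquad\alpha=E_J\{Z\tanh(Z/2)\}. \tag{S9}$$

We have $\alpha\ge0.46(\sigma^2-3\sigma^4)\ge\sigma^2/3$, so (S9) defines probability laws. The marginal pair is $\mu'$ under $P_0$ and $\mu$ under $P_J$. Since $E_J(Z\mid A=a)=(2a-1)\alpha$, the law of $(A,O)$ is the same under $P_0$ and $P_J$.

The likelihood ratio is

$$\Lambda_J=\frac{dP_J}{dP_0}=\frac{1\{|Z|\le1\}}{P_0(|Z|\le1)}\,\{1+(2A-1)\tanh(Z/2)\}\,\frac{dm_A(X)}{d\mu_A'}(O).$$

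It satisfies $|\Lambda_J-1|\le C(|Z|+\sigma^2)$, including on $\{|Z|>1\}$. Hence $E_0(\Lambda_J-1)^2\le C\sigma^2$.

The function $\Lambda_J$ is symmetric in $(X_j)_{j\in J}$, and $E_0(\Lambda_J\mid A,O)=1$. Its expansion in products of signs is therefore

$$\Lambda_J=1+\sum_{\emptyset\ne S\subset J}a_{|S|}(A,O)\prod_{j\in S}X_j,$$

with coefficient functions that do not depend on $J$. Let $q=|J\cap J'|$. As in Hoeffding's (1948) variance inequality, the bound $\binom qi\le(q/k)\binom ki$ for $i\ge1$ gives

$$E_0(\Lambda_J\Lambda_{J'})=1+\sum_{i\ge1}\binom qiE_0a_i^2\le1+Cq\sigma^2/k .$$

For small $c_0$, the $n$th power of this quantity is at most $p^{q/4}$.

Let $\bar P$ be the uniform mixture of the product laws $P_J^n$. For independent uniform $J$ and $J'$, the overlap $q$ is hypergeometric. Its exponential moments are at most those of ${\rm Binomial}(k,k/p)$ (Hoeffding 1963, Theorem 4). Using $p\ge k^3$,

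$$1+\chi^2(\bar P,P_0^n)\le(1+kp^{-3/4})^k\le\exp(p^{-1/12})\to1 .$$

The total variation distance is thus at most $1/2$ for large $n$. By the two-point testing inequality, any estimator has error at least $|\theta(\mu')-\theta(\mu)|/2$ with probability at least $1/4$ under $P_0$ or some $P_J$.

*Step 2: a curved family with proportional hazards.* We construct pairs $\mu'=\mu'(z)$ with proportional hazards such that, for small $z$,

$$\mu_0'B_0=\mu_1'B_1=0,\qquad|d\mu_a'/d\mu_a-1|\le C|z|,\qquad|\theta(\mu')-\theta(\mu)|\ge cz^2. \tag{S10}$$

Here $B_a$ is computed at the base pair $\mu$.

On a grid, use the base pair above. Let $\mu'$ have hazards $(x,y)$ in group 0 and $(\rho x,\rho y)$ in group 1, with no events at other grid points. By (S1),

$$\begin{aligned}\mu_0'B_0&=\tfrac23(x-\tfrac14)+\tfrac47(1-x)(y-\tfrac14),\\ \mu_1'B_1&=\tfrac13(\rho x-\tfrac12)+\tfrac37(1-\rho x)(\rho y-\tfrac12).\end{aligned}$$

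Set $x=1/4+z$ and $y=1/4-14z/(9-12z)$, so that the first expression vanishes. At $\rho=2$, the second equals $16z^2/(9-12z)$. Its derivative in $\rho$ at $(z,\rho)=(0,2)$ is $23/168$. The implicit function theorem gives a root

$$\rho(z)=2-\tfrac{896}{69}z^2+O(|z|^3),$$

which proves (S10).

In continuous time, rescale so that $\tau=1$. Take base survival functions $e^{-u}$ in group 0 and $e^{-2u}$ in group 1. Then $r(u)=2/(2+e^u)$, and

$$\varphi(u):=r(u)e^{-u}=2\{1-r(u)\}e^{-2u}$$

is strictly decreasing. Thus $\Pi=-d\varphi+\varphi(1)\delta_1$ is a positive measure. Suppose that $\mu_a'$ has survival function $e^{-(1+a)u}\Phi_a(u)$, with $\Phi_a$ smooth and $\Phi_a(0)=1$. By (S1) and integration by parts,

$$\mu_a'B_a=-\frac1{1+a}\int_0^1\varphi\,d\Phi_a=-\frac1{1+a}\int(\Phi_a-1)\,d\Pi .$$

Choose a nonzero polynomial $\chi$ with $\chi(0)=0$ and $\int\chi\,d\Pi=0$, and put

$$\Phi_0=1+z\chi,\qquad\Phi_1=e^{-(\rho-2)u}(1+z\chi)^\rho .$$

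For $(z,\rho)$ near $(0,2)$, these define survival functions with constant hazard ratio $\rho$, and $\mu_0'B_0=0$. At $\rho=2$, $\int(\Phi_1-1)\,d\Pi=z^2\int\chi^2d\Pi$. The derivative of this integral in $\rho$ at $(0,2)$ is $-\int u\,d\Pi<0$. Hence $\mu_1'B_1=0$ at

$$\rho(z)=2+z^2\frac{\int\chi^2d\Pi}{\int u\,d\Pi}+O(|z|^3),$$

and (S10) holds again. Both base pairs, and all nearby pairs, satisfy (A3).

*Step 3: the three terms.* For the term $\epsilon^2$, use Step 1 with $k=s$ and the pair in (S10), taking $z$ to be a small multiple of $\sigma^2$. Under $P_J$, (S9) and (S10) give $g_a=0$. Under $P_0$, the pooled outcome is computed at $\mu'$, and (S1) again gives $g_a=0$. The targets differ by at least $c\epsilon^2$.

For the middle term, suppose that $t\ge1$ and take $k=\min(s,t)$. Obtain $\mu'$ from $\mu$ by keeping $\mu_0$ and changing the hazard ratio to $2+z$, where $z$ is a small multiple of $\sigma^2$. Then (S8) holds. By (S9), the pooled regressions are linear with at most $k$ nonzero slopes. The targets differ by at least $ck\lambda_0^2$.

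For the first term, compare two distributions of the form $P_0$, with hazard ratios $2$ and $2+cn^{-1/2}$. Both have $g_a=0$. Their chi-squared divergence is at most $Cc^2/n$, so for small $c$ the product laws are within total variation distance $1/2$.

The largest of the three terms is at least $\mathcal R_n/3$. All distributions used belong to the stated subclasses. ∎

## III Technical details for Section 5

Fix one rotation and put $\kappa=n^{-1/2}+\epsilon$. Nodes at the same level are disjoint, and there are at most $2^{\ell+1}$ at level $\ell$. We repeatedly use

$$\lambda_0^2/2\le2^{-L}\le\lambda_0^2,\qquad L+1\le C\log p,\qquad(L+1)\lambda_0^2\le C. \tag{S11}$$

**Masses of the nodes.** A node at level $\ell$ contains a fraction at most $2^{1-\ell}$ of the training times. The relative Vapnik–Chervonenkis inequality (Boucheron et al. 2005, Theorem 5.1) implies that, with probability tending to one, every interval has probability at most twice its training frequency plus $C\log n/n$. Hence $P(Y\in I)\le C2^{-\ell(I)}$ for all nodes, with an absolute constant.

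There are $O(p)$ nodes. By Bernstein's inequality and a union bound, the main-sample averages of $1\{Y\in I\}$ and $P(Y\in I\mid X)$ are all at most $C_12^{-\ell(I)}$, with probability tending to one. Below we condition on a training sample for which the population bound and (S3) hold.

**Lemma S2.** *Let $h_i$ be sub-probability measures indexed by the main or auxiliary sample.*

*(i) If they satisfy (6), then $N\{\tilde E(zh)\}\le C\|z\|_n$ for all real numbers $z_i$.*

*(ii) Suppose that the pairs $(\xi_i,h_i)$ are independent, $|\xi_i|\le C$, and the measures $Eh_i$ satisfy (6). Let $\nu=\tilde E\{\xi h-E(\xi h)\}$. Then $N(\nu)\le C\lambda_0$ with probability at least $1-Cp^{-2}$, and $N_\infty(\nu)=O_p(n^{-1/2})$.*

**Proof.** (i) For a node at level $\ell$, the Cauchy–Schwarz inequality gives

$$[\tilde E\{zh(I\times\{d\})\}]^2\le C_12^{-\ell}\,\tilde E\{z^2h(I\times\{d\})\}.$$

The sum over that level is at most $C_12^{-\ell}\|z\|_n^2$. This bounds both seminorms.

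(ii) By Bernstein's inequality, with probability at least $1-2e^{-x}$,

$$|\nu(I\times\{d\})|\le C\big(\sqrt{2^{-\ell}x/n}+x/n\big).$$

Taking $x=3\log p$, a union bound and (S11) give $N_\infty(\nu)\le C\lambda_0$ with the stated probability. Taking instead $x=x_0+\ell$ at level $\ell$ gives $N_\infty(\nu)\le C(1+x_0)n^{-1/2}$ with probability at least $1-Ce^{-x_0}$.

Next, $N_2(\nu)=\sup_{\|b\|_2\le1}\nu\phi_b$, where $\phi_b=\sum_{I,d}b_{I,d}1_{I\times\{d\}}$. We have $|\phi_b|\le\sqrt{L+1}$ and $EN_2(\nu)^2\le C(L+1)/n$. With $\bar h=\tilde E(Eh)$, the triangle inequality over levels gives

$$\|\phi_b\|_{L_2(\bar h)}\le\sum_\ell(C_12^{-\ell})^{1/2}\le C .$$

By Jensen's inequality, the average variance of the summands $\xi_ih_i\phi_b$ is therefore bounded independently of $L$.

We use Talagrand's inequality in the form due to Klein & Rio (2005). Consider a supremum $S$ of averages of $n$ independent centered summands, bounded by $U$ and with average variance at most $V$. With probability at least $1-e^{-x}$, $S\le2ES+C\sqrt{Vx/n}+CUx/n$. Taking $x=2\log p$ and using (S11),

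$$N_2(\nu)\le C\big\{\sqrt{(L+1)/n}+\lambda_0+\sqrt{L+1}\,\lambda_0^2\big\}\le C\lambda_0 .\qquad∎$$

**Lemma S3.** *Under (A1), (A2) and $\epsilon\to0$, Steps 2 and 3 are feasible with probability tending to one, and*

$$N_\infty(\hat\mu_a-\mu_a)=O_p(\kappa),\qquad N_2(\hat\mu_a-\mu_a)=O_p(\kappa+\lambda_0),\qquad\|\hat w_a-w_a^*\|_n=o_p(1).$$

**Proof.** Drop the index $a$, and let $\pi=1/w^*=P(T=1\mid X)$.

First, consider Step 2. The choice $h^*=\pi\,m(X)$ satisfies (6) with probability tending to one. The three averages

$$\tilde E(\omega f_jh^*),\qquad\tilde E(\omega f_jT\delta_O),\qquad\tilde E'(\omega f_jT\delta_O)$$

have a common mean. By Lemma S2(ii), with probability at least $1-C/p$, each is within $\lambda/2$ of that mean in the seminorm $N$, for all $j$. Thus $h^*$ is feasible, and every feasible $h$ satisfies

$$\max_jN[\tilde E\{\omega f_j(T\delta_O-h)\}]\le2\lambda. \tag{S12}$$

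Second, we show that $w^*$ and $b^*=\hat\gamma-\gamma$ are feasible in Step 3 with $\eta=O_p(\kappa)$. The range constraint follows from (A2), and (8) follows from Hoeffding's inequality.

Put $x=b^{*{\rm T}}f$. If $|x|\le1$, then $\omega$ is not truncated and $w^*=1+\omega e^x$. If $|x|>1$, we use the boundedness of $w^*$ and $\omega$. In both cases,

$$|w^*-\tilde w|\le C|x|,\qquad|w^*-\tilde w-\omega x|\le Cx^2 .$$

By (A1), (S3) and Markov's inequality, $\|x\|_n^2\le\|x^2\|_n=O_p(\epsilon)$. Together with (S3), this verifies (9). For (10), use the identity

$$\Gamma(w^*)=\tilde E\{\pi(w^*-\tilde w)^2h\}+\tilde E\{\tilde w^2(T-\pi)h\}.$$

The first term has $N=O_p(\epsilon)$ by Lemma S2(i). For the second, condition also on the auxiliary sample and the main-sample covariates. Then $h$ is fixed, and the $T_i-\pi_i$ are independent and centered. Lemma S2(ii) gives $N_\infty=O_p(n^{-1/2})$, and $N_2\le\lambda$ with probability tending to one. Hence the optimal value is $\hat\eta=O_p(\kappa)$.

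Third, let $(\hat w,\hat b)$ be the solution. Applying (9) to it and to $(w^*,b^*)$ gives $\|\hat w-w^*\|_n=O_p(\sqrt\kappa)$ and

$$\hat w-w^*=\omega(\hat b-b^*)^{\rm T}f+z,\qquad\lambda\|\hat b-b^*\|_1+\|z\|_n=O_p(\kappa).$$

Now decompose

$$\hat\mu-\mu=\{\tilde E(Tw^*\delta_O)-\mu\}+\tilde E\{(\hat w-w^*)(T\delta_O-h)\}+\{\Gamma(\hat w)-\Gamma(w^*)\}.$$

The first term obeys the claimed bounds by Lemma S2(ii), and the third by (10). By (S12) and Lemma S2(i), the second has

$$N\le2\lambda\|\hat b-b^*\|_1+C\|z\|_n=O_p(\kappa).\qquad∎$$

The next lemma is deterministic. It is the reason that the rate does not depend on the time grid.

**Lemma S4.** *Let $\nu$ and $\nu'$ be signed measures whose total variations on $\{Y\in I\}$ are at most $C2^{-\ell(I)}$ for every node. Let $\phi:[0,\tau]\to\mathbb R$ have supremum norm and total variation at most $C$. Then, for $d=0,1$,*

$$\Big|\int\phi(u)\,\nu(Y\in du,\Delta=d)\Big|\le C\{N_\infty(\nu)+2^{-L}\}, \tag{S13}$$

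$$\Big|\int\phi(u)\,\nu(Y\ge u)\,\nu'(Y\in du,\Delta=1)\Big|\le C\{N(\nu)^2+N(\nu')^2+2^{-L}\}. \tag{S14}$$

**Proof.** It suffices to work with measures on $[0,\tau]$, since fixing or summing over $\Delta$ increases the seminorms by at most a factor of two. The function $\phi$ is a difference of bounded, nonnegative, nondecreasing functions. Each of these is an integral of indicators of upper half-lines. We may therefore take $\phi=1_J$ for an open or closed upper half-line $J$.

Call a node *cut* if it meets both $J$ and its complement. At most one node per level is cut. If $I$ is cut and $\ell(I)<L$, then $I\cap J$ consists of at most two children of $I$ and part of at most one cut child. Iterating down to level $L$ gives, for every cut node,

$$|\nu(I\cap J)|\le C\{2^{-\ell(I)/4}N_\infty(\nu)+2^{-L}\}.$$

At the root this proves (S13), which is immediate if the root is not cut. Let $\nu'_J$ be the restriction of $\nu'$ to $J$. Summing the squares of the same bound over cut nodes gives

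$$N_2(\nu_J')\le N_2(\nu')+CN_\infty(\nu')+C\sqrt{L+1}\,2^{-L}. \tag{S15}$$

The integral in (S14) equals $(\nu\otimes\nu_J')\{(y,u):y\ge u\}$. Following the tree recursively, this triangle is the disjoint union of three kinds of sets:

1. products $I\times I'$ of siblings, with $I$ to the right of $I'$;
2. squares $\{y_I\}\times\{y_I\}$ of singleton nodes;
3. subsets of $I\times I$, for the remaining nodes at level $L$.

In the first two kinds, each node occurs at most twice in each coordinate. By the Cauchy–Schwarz inequality, they contribute at most $2N_2(\nu)N_2(\nu_J')$. The third kind contributes at most $\sum_{\ell(I)=L}|\nu|(I)\,|\nu'|(I)\le C2^{-L}$. Combining these bounds with (S15) and $(L+1)4^{-L}\le2^{-L}$ proves (S14). ∎

**Proof of Proposition 3.** Let $\nu_a=\hat\mu_a-\mu_a$. The true and fitted weights are bounded. The bounds on node masses therefore show that $\nu_0$ and $\nu_1$ satisfy the hypothesis of Lemma S4 with probability tending to one. By (S13) and Lemma S3,

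$$\|\hat W_a-W_a\|_\infty+|\hat D_a[0,\tau]-D_a[0,\tau]|=O_p(\kappa). \tag{S16}$$

Thus, with probability tending to one, $\hat\mu$ has bounded mass and satisfies (A3) with $2M$ in place of $M$. For any such pair, $r\to0$ uniformly as $\theta\to-\infty$, and $r\to1$ uniformly as $\theta\to\infty$. Since $F=\int(1-r)\,dD_1-\int r\,dD_0$, its root lies in a fixed compact interval. On that interval, $-\partial F/\partial\theta\ge c$ and $|\partial^2F/\partial\theta^2|\le C$.

The functions $r$ and $r(1-r)/W_a$ are smooth functions of the monotone functions $W_0$ and $W_1$, which are bounded away from zero. Hence they, and $B_a(\cdot,d)$, have bounded supremum norm and variation.

First, we expand the estimating function at $\theta^*$. Let $\hat r$ be $r$ evaluated at $(\theta^*,\hat\mu)$, and put

$$\dot r=r(1-r)\Big(\frac{\hat W_1-W_1}{W_1}-\frac{\hat W_0-W_0}{W_0}\Big).$$

Equations (1) and (2) give the exact identity

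$$F(\theta^*,\hat\mu)=\nu_1B_1-\nu_0B_0-\int\dot r\,d(\hat D-D)-\int(\hat r-r-\dot r)\,d\hat D .$$

The last integral is $O_p(\kappa^2)$ by Taylor's theorem and (S16). The preceding integral is a sum of four terms of the form (S14), so it is $O_p(\kappa^2+\lambda_0^2)$. Since $\mu_1B_1=\mu_0B_0$,

$$F(\theta^*,\hat\mu)=\hat\mu_1B_1-\hat\mu_0B_0+O_p(\epsilon^2+\lambda_0^2). \tag{S17}$$

By (S13), $\nu_aB_a=O_p(\kappa)$. Hence $F(\theta^*,\hat\mu)=O_p(\kappa)$ and $\theta(\hat\mu)-\theta^*=O_p(\kappa)$, which proves (i).

A Taylor expansion in $\theta$ now gives

$$\hat H\{\theta(\hat\mu)-\theta^*\}=F(\theta^*,\hat\mu)+O_p(\kappa^2). \tag{S18}$$

We also have

$$|\hat H-H|+\|\hat B_a-B_a\|_\infty=O_p(\kappa). \tag{S19}$$

To see this, write each difference of integrals in (2) as $\int(\hat\phi-\phi)\,d\hat D+\int\phi\,d(\hat D-D)$. Bound the first part by (S16) and part (i), and the second by (S13). These bounds are uniform in the upper limit of integration.

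Second, we analyze the pooled Lasso under (A4). Put $b=\hat\zeta_a-\zeta_a$, $x=\|T_ab^{\rm T}f\|_n$ and $\xi=\|\hat B_a-B_a\|_\infty$. By Hoeffding's inequality, $\|\tilde E\{T_a(B_a-g_a)f\}\|_\infty\le\lambda/2$ with probability tending to one. Optimality of $\hat\zeta_a$ and (S2) give

$$\begin{aligned}\tfrac12x^2+\tfrac\lambda2\|b\|_1&\le\xi x+2\lambda\sqrt{t+1}\,\|b\|_2\\&\le(\xi+C\lambda\sqrt t)\,x+C\lambda\lambda_0\sqrt t\,\|b\|_1 .\end{aligned}$$

The last term can be absorbed on the left because $t\lambda_0^2\to0$. By (S19),

$$\lambda\|\hat\zeta_a-\zeta_a\|_1=O_p(\kappa^2+t\lambda_0^2). \tag{S20}$$

Third, consider the decomposition

$$\begin{aligned}\hat\mu_aB_a-\tilde E\{(T_a\hat w_a-1)\hat g_a\}={}&\tilde E\{g_a+T_aw_a^*(B_a-g_a)\}\\&+\tilde E\{T_a(\hat w_a-w_a^*)(B_a-g_a)\}\\&-\tilde E\{(T_a\hat w_a-1)f\}^{\rm T}(\hat\zeta_a-\zeta_a).\end{aligned}$$

For the second term, condition on all data except the main-sample outcomes. The weights are then fixed, so this term has mean zero and variance at most $C\|\hat w_a-w_a^*\|_n^2/n$. By Lemma S3, it is $o_p(n^{-1/2})$. The third term is $O_p(\kappa^2+t\lambda_0^2)$ by (8) and (S20).

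Combining these bounds with (11), (S17) and (S18) gives, for this rotation,

$$\hat H(\hat\theta_{\rm MSa}-\theta^*)=\tilde E\psi+o_p(n^{-1/2})+O_p(t\lambda_0^2+\epsilon^2).$$

The variable $\psi$ is bounded and has mean $\mu_1B_1-\mu_0B_0=0$. By (S19), we may therefore replace $\hat H$ by $H$. Averaging over the three rotations proves (ii). ∎

**Proof of Proposition 4.** The sparsity conditions imply $t\lambda_0^2+\epsilon^2=o(n^{-1/2})$. The variable $\psi$ is uniformly bounded, and its variance is bounded below. Proposition 3 and the Lindeberg theorem thus give

$$\sqrt n\,H(\hat\theta_{\rm MSa}-\theta^*)/(E\psi^2)^{1/2}\to{\rm N}(0,1).$$

By (S20), $\|\hat g_a-g_a\|_\infty\le\|\hat\zeta_a-\zeta_a\|_1=o_p(n^{-1/2}/\lambda)=o_p(1)$. Together with Lemma S3 and (S19), this gives $\|\hat\psi-\psi\|_n=o_p(1)$ in each rotation. Consequently $n\hat V-E\psi^2/H^2\to0$ in probability, and Slutsky's theorem completes the proof. ∎
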